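# A Short Regret Analysis of the Online Target Tracker, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Online Target Tracker (OTT) steers a population of electrical devices towards a daily consumption target while learning their dynamics. We give a short, self-contained analysis of its regret, based on one telescoping identity and one averaging argument. The bound originally stated for OTT cannot be proved in full, because it is false: we give an instance that meets its hypotheses and violates it with probability one. We prove a corrected bound under the same hypotheses. It implies the original inequality, constants included, under explicit size conditions that the original water-heater model satisfies, and for every fixed instance once the number of days is large.

**Keywords:** Online learning, Convex optimization, Markov decision process, Load control

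## 1 Introduction

Water-heaters and similar devices can shift their consumption in time, which helps to balance a grid fed by renewables. Marin Moreno, Brégère, Gaillard and Oudjane [1] designed OTT to control such devices when consumer behavior is unknown. Their main result, [1, Theorem 4.1], is the regret bound recalled in Eq. (2) below.

This paper simplifies the analysis of OTT. **It does not prove Eq. (2) at full strength, since Eq. (2) is false in that generality.** The contributions are the following.

- We give an elementary proof of a corrected bound for the same algorithm, parameters and hypotheses (Theorem 3.1). It yields Eq. (2) verbatim when the horizon is at least 6 and the numbers of states and observed devices are not too large (Corollary 3.2).
- We disprove Eq. (2) by showing that the regret can grow linearly with the number of states (Proposition 4.1).
- As a complement, we show that Eq. (2) holds on every instance up to constant factors and an additive term that is linear in the number of states and polylogarithmic in the number of days (Proposition 4.3).

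### 1.1 Problem Context

Write $[s]=\{1,\dots,s\}$. Consider an episodic Markov decision process (MDP) with finite state space $\mathcal X$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, horizon $N$ and unknown kernel $p$. A policy $\pi$ and a kernel $q$ generate a trajectory through
$$(x_0,a_0)\sim\mu_0,\qquad x_n\sim q_n(\cdot|x_{n-1},a_{n-1}),\qquad a_n\sim\pi_n(\cdot|x_n).$$
We denote its law by $\mathbb P^{\pi,q}$, the expectation by $\mathbb E^{\pi,q}$, and the law of $(x_n,a_n)$ by $\mu_n^{\pi,q}$. We use the norm $\|\mu\|=\max_{n\in[N]}\|\mu_n\|_1$.

Each of $J$ targets defines a loss $F_j:(\Delta_{\mathcal X\times\mathcal A})^N\to\mathbb R$ that is convex, $L$-Lipschitz and $\beta$-smooth for this norm. Let $\pi^{*,j}$ minimize $F_j(\mu^{\pi,p})$. On day $t\in[T]$ the learner sees an arbitrary target $j_t$ and plays $\pi^t$. Its regret is
$$R_T=\sum_{t=1}^T\big[F_{j_t}(\mu^{\pi^t,p})-F_{j_t}(\mu^{\pi^{*,j_t},p})\big].\tag{1}$$

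Let $M$ be the number of devices observed per day, and set
$$\iota=\log(N|\mathcal X||\mathcal A|T/\delta),\qquad \Lambda=\log(|\mathcal A|T).$$
The claim of [1] is that OTT, with learning rate $1/\beta$ and exploration parameter $1/T$, satisfies with probability $1-\delta$
$$R_T\le 2NL\sqrt{\frac{2T\iota}{M}}+\beta\big(2JN^2\Lambda\log T+2N+JN\log|\mathcal A|\big).\tag{2}$$
Since [1] requires an exploration parameter below $1/2$, we take $T\ge3$.

### 1.2 Related Work

The only earlier analysis of OTT that we know is that of [1]. It builds on the mirror descent analysis of [2], later extended in [3]. It identifies each update with a constrained Bregman minimization, applies optimality conditions and three-point identities, and controls the Bregman generator and its gradient as the constraints move. The estimation error is imported from [2], where it goes through a simulation lemma. The proof of Theorem 3.1 needs none of these tools.

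The error in Eq. (2) enters through the imported estimate [2, Proposition 5.5]. It rests on Hoeffding's inequality for a fixed test function [2, Lemma 5.1]. The test functions that arise [2, Lemma 5.2] depend on $\pi^t$, and hence on the sample being averaged.

From [1, 2] we keep the regret decomposition, and we reprove two observations of [2]: the policy divergence is a relative entropy between trajectory laws, and the estimated model moves by $O(N/t)$ per day. The one-day estimate is a form of the extragradient argument [4, 5]. Lemma 3.5 is the path consistency of entropy-regularized control [6], and the potential is that of fixed share [7].

The averaging argument is Hoeffding's device for U-statistics [8]; see also [9]. A union bound over deterministic policies appears in [10]. The counterexample is an overfitting effect, of a kind known for full-batch gradient descent [11]. Appendix A combines linearization at the optimum [12, 13] with the self-bounding property of smooth nonnegative functions [14].

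## 2 General Problem Formulation

**Dynamics.** As in [1], $p_n(\cdot|x,a)$ is the law of $g(x,a,\varepsilon_n)$, with $g$ known. The observed noises $\varepsilon_n^{i,t}$ are independent across steps, devices and days, and their law depends only on $n$. The first estimate $\hat p^1$ is any fixed kernel, and
$$\hat p_n^{t+1}(\cdot|x,a)=\frac1{Mt}\sum_{s=1}^t\sum_{i=1}^M\delta_{g(x,a,\varepsilon_n^{i,s})}.\tag{3}$$

**The exponential twist.** Write $q_nV(x,a)=\sum_{x'}q_n(x'|x,a)V(x')$. Given a positive policy $\eta$, a loss vector $\ell$ and a kernel $q$, define $\eta^+=\mathrm{Tw}(\eta,\ell,q)$ backwards in $n$, with $q_{N+1}V_{N+1}=0$:
$$\begin{aligned}
Q_n&=-\ell_n+q_{n+1}V_{n+1},\\
V_n(x)&=\beta\log\sum_a\eta_n(a|x)e^{Q_n(x,a)/\beta},\\
\eta_n^+(a|x)&=\eta_n(a|x)\,e^{(Q_n(x,a)-V_n(x))/\beta}.
\end{aligned}\tag{4}$$
This is [1, Eqs. (11)–(12)] with the inner maximum written out.

**The algorithm.** OTT stores one policy per target. Let $\tilde\eta^{t,j}$ be the policy stored for target $j$ at the start of day $t$. It is initially uniform, as the term $JN\log|\mathcal A|$ in Eq. (2) presupposes.

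On day $t$, let $j=j_t$ and $\tilde\eta=\tilde\eta^{t,j}$. Let $r$ be the previous day with target $j$, or $r=1$ if there is none. OTT computes
$$\pi^t=\mathrm{Tw}\big(\tilde\eta,\nabla F_j(\mu^{\tilde\eta,\hat p^r}),\hat p^t\big),\qquad
\eta^t=\mathrm{Tw}\big(\tilde\eta,\nabla F_j(\mu^{\pi^t,\hat p^t}),\hat p^t\big).\tag{5}$$
It plays $\pi^t$ and stores
$$\tilde\eta_n^{t+1,j}(a|x)=\Big(1-\frac1T\Big)\eta_n^t(a|x)+\frac1{T|\mathcal A|}.\tag{6}$$
The other stored policies are unchanged.

**Remark 2.1.** The text around [1, Eq. (16)] can be read as using a more recent kernel than $\hat p^r$. All our arguments remain valid if $r$ is replaced by any day between $r$ and $t$.

## 3 Regret Analysis

Inserting the estimated kernel in Eq. (1) gives $R_T=R_T^{policy}+R_T^{MDP}$, where
$$R_T^{policy}=\sum_{t=1}^T\hat r_t,\qquad \hat r_t=F_{j_t}(\mu^{\pi^t,\hat p^t})-F_{j_t}(\mu^{\pi^{*,j_t},\hat p^t}).$$
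Since the losses are Lipschitz, the remainder satisfies
$$R_T^{MDP}\le2L\sum_{t=1}^Te_t,\qquad e_t=\sup_\pi\|\mu^{\pi,\hat p^t}-\mu^{\pi,p}\|.$$
Set
$$\kappa=N|\mathcal X|\log|\mathcal A|+\log\frac2\delta,\qquad H=\sum_{t=1}^{T-1}\frac1t,\qquad C_T=JN(N\Lambda+4)H+2N+JN\log|\mathcal A|.$$
Propositions 3.3 and 3.4 below bound the two terms and together prove the theorem.

**Theorem 3.1 (Main result).** *In the setting above, for any $\delta\in(0,1)$, OTT satisfies with probability at least $1-\delta$*
$$R_T\le4L+4L\sqrt{\frac{2T\kappa}M}+\beta C_T.$$

**Corollary 3.2.** *Eq. (2) holds with probability at least $1-\delta$ in each of the following cases:*

1. *$N\ge6$, $\;8|\mathcal X|\log|\mathcal A|\le N\iota$ and $\;50M\le N^2T\iota$;*
2. *the instance and $\delta$ are fixed, and $T$ is large enough.*

*Proof.* In both cases $N\Lambda\ge10.7$. From $1/t\le\log_2(1+1/t)$ we get $H\le1.45\log T$. Hence $(N\Lambda+4)H\le2N\Lambda\log T$, so $\beta C_T$ is at most the second term of Eq. (2).

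In case 1, $\kappa\le N^2\iota/8+\iota\le0.16N^2\iota$. Thus $4L\sqrt{2T\kappa/M}\le1.6NL\sqrt{2T\iota/M}$, while the condition on $M$ gives $4L\le0.4NL\sqrt{2T\iota/M}$. In case 2, $\kappa$ is fixed and $\iota\to\infty$. ∎

The water-heater experiments of [1] have $N=144$, $|\mathcal X|=82$, $|\mathcal A|=2$ and $M=100$. These values fall under case 1 for all $T\ge3$ and all $\delta$.

### 3.1 Bounding $R_T^{MDP}$

Running a policy in the estimated MDP amounts to replaying observed noises, so whole trajectories can be treated at once. We use Hoeffding's lemma [8]: if $Y\in[0,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Proposition 3.3.** *With probability at least $1-\delta$, $\;\sum_{t=1}^Te_t\le2+2\sqrt{2T\kappa/M}$.*

*Proof.* Clearly $e_1\le2$. Fix $t\ge2$ and let $m=m_t=M(t-1)$.

*Step 1: A finite maximum.* Both laws use the same policy at step $n$, so
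$$e_t=2\max_{n\in[N],\,B\subseteq\mathcal X,\,\pi}(\hat\theta-\theta),\qquad \hat\theta=\mathbb P^{\pi,\hat p^t}(x_n\in B),\quad\theta=\mathbb P^{\pi,p}(x_n\in B).$$
The difference depends only on the rows $\pi_k(\cdot|x)$ with $k<n$, and is affine in each row separately. We may therefore take these rows deterministic. The number of remaining triples $(n,B,\pi)$ is at most
$$\sum_{n=1}^N2^{|\mathcal X|}|\mathcal A|^{(n-1)|\mathcal X|}\le2|\mathcal A|^{N|\mathcal X|}=\delta e^\kappa.$$

*Step 2: Averaging.* Fix such a triple. Let $Y(\varepsilon_1,\dots,\varepsilon_N)$ be the probability, over $(x_0,a_0)\sim\mu_0$, that the trajectory driven by these noises has $x_n\in B$. Then $\mathbb EY=\theta$. Index the $m$ noises observed at each step by $\mathbb Z_m$. By Eq. (3), and then by shifting all indices together,
$$\hat\theta=\frac1{m^N}\sum_{i\in\mathbb Z_m^N}Y(\varepsilon_1^{i_1},\dots,\varepsilon_N^{i_N})
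=\frac1{m^N}\sum_{i\in\mathbb Z_m^N}\Big[\frac1m\sum_{s\in\mathbb Z_m}Y(\varepsilon_1^{i_1+s},\dots,\varepsilon_N^{i_N+s})\Big].\tag{7}$$
The terms in a bracket use disjoint noises, so each bracket is a mean of $m$ independent copies of $Y$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{2\lambda\sqrt m(\hat\theta-\theta)}\le e^{\lambda^2/2}$. Summing over the triples, for $\lambda>0$,
$$\mathbb E\exp(\lambda\sqrt{m_t}\,e_t)\le\delta\exp(\kappa+\lambda^2/2).\tag{8}$$

*Final step.* Let $w=\sum_{t=2}^Tm_t^{-1/2}\le2\sqrt{T/M}$. The variable $Z=w^{-1}\sum_{t=2}^Te_t$ is a convex combination of the variables $\sqrt{m_t}\,e_t$, so it obeys the same bound (8). Markov's inequality with $\lambda=\sqrt{2\kappa}$ gives $\mathbb P(Z\ge\sqrt{2\kappa})\le\delta$. ∎

### 3.2 Bounding $R_T^{policy}$

**Proposition 3.4.** *For all targets and all realizations of the noises, $R_T^{policy}\le\beta C_T$.*

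Inside an expectation, we identify a policy $\pi$ with the function $\prod_{n=1}^N\pi_n(a_n|x_n)$ of the trajectory. The proof uses a single property of the twist.

**Lemma 3.5.** *If $\eta^+=\mathrm{Tw}(\eta,\ell,q)$, then for all policies $\pi$ and $\sigma$,*
$$\langle\ell,\mu^{\pi,q}-\mu^{\sigma,q}\rangle=\beta\,(\mathbb E^{\sigma,q}-\mathbb E^{\pi,q})\log\frac{\eta^+}\eta.$$

*Proof.* By Eq. (4),
$$\ell_n(x_n,a_n)+\beta\log\frac{\eta_n^+(a_n|x_n)}{\eta_n(a_n|x_n)}=q_{n+1}V_{n+1}(x_n,a_n)-V_n(x_n).$$
Apply $\mathbb E^{\sigma,q}$ and sum over $n$. The right side telescopes to $-\mathbb E^{\sigma,q}V_1(x_1)$, which does not depend on $\sigma$. ∎

*Proof of Proposition 3.4.*

*Step 1: One day.* Fix $t$ and omit the kernel $\hat p^t$ from the notation. Write $\pi=\pi^t$, $\eta=\eta^t$ and $\pi^*=\pi^{*,j_t}$. Let $\ell'$ and $\ell$ be the first and second gradients in Eq. (5).

The quantity $\mathrm{KL}(\sigma,\sigma')=\mathbb E^\sigma\log(\sigma/\sigma')$ is the relative entropy of two trajectory laws, because the kernel factors cancel. Pinsker's inequality, followed by taking marginals, gives $\mathrm{KL}(\sigma,\sigma')\ge\frac12\|\mu^\sigma-\mu^{\sigma'}\|^2$.

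By convexity and Lemma 3.5,
$$\frac{\hat r_t}\beta\le\frac1\beta\langle\ell,\mu^\pi-\mu^{\pi^*}\rangle=\mathbb E^{\pi^*}\log\frac\eta{\tilde\eta}+\mathrm{KL}(\pi,\eta)-\mathrm{KL}(\pi,\tilde\eta).\tag{9}$$
Put
$$u=\|\mu^\pi-\mu^{\tilde\eta}\|,\qquad v=\|\mu^\pi-\mu^\eta\|\le2,\qquad d_t=\|\mu^{\tilde\eta,\hat p^t}-\mu^{\tilde\eta,\hat p^r}\|.$$
Apply Lemma 3.5 to both twists with $\sigma=\eta$ and subtract. Smoothness and Pinsker's inequality then give
$$\begin{aligned}
\mathrm{KL}(\pi,\eta)+\mathrm{KL}(\eta,\pi)&=\tfrac1\beta\langle\ell-\ell',\mu^\pi-\mu^\eta\rangle\le(u+d_t)v\\
&\le\tfrac12u^2+\tfrac12v^2+2d_t\le\mathrm{KL}(\pi,\tilde\eta)+\mathrm{KL}(\eta,\pi)+2d_t.
\end{aligned}$$
Cancelling $\mathrm{KL}(\eta,\pi)$ and substituting in Eq. (9), we obtain
$$\frac{\hat r_t}\beta\le\mathbb E^{\pi^*}\log\frac\eta{\tilde\eta}+2d_t.\tag{10}$$

*Step 2: The moving kernel.* Eq. (3) gives $\hat p^{t+1}\ge(1-1/t)\hat p^t$ entrywise. Hence $\mathbb P^{\sigma,\hat p^{t+1}}\ge(1-N/t)\,\mathbb P^{\sigma,\hat p^t}$ for every $\sigma$, and these two laws are within total variation distance $N/t$. In particular $d_t\le\sum_{s=r}^{t-1}2N/s$. These ranges of $s$ are disjoint for days sharing a target, so $\sum_td_t\le2JNH$.

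*Final step.* Define the potential
$$\Phi(t,s)=\sum_{j=1}^J\mathbb E^{\pi^{*,j},\hat p^s}\big[-\log\tilde\eta^{t,j}\big]\ge0,\qquad\text{so that}\quad\Phi(1,1)=JN\log|\mathcal A|.$$
By Eq. (6), $\log\eta^t\le\log\tilde\eta^{t+1,j_t}+2N/T$ on every trajectory. Eq. (10) therefore gives
$$\hat r_t/\beta\le\Phi(t,t)-\Phi(t+1,t)+2N/T+2d_t.$$
Eq. (6) also shows that $0\le-\log\tilde\eta^{t,j}\le N\Lambda$. By Step 2,
$$\Phi(t+1,t+1)-\Phi(t+1,t)\le JN^2\Lambda/t.$$
Summing over the days yields $R_T^{policy}/\beta\le JN\log|\mathcal A|+JN^2\Lambda H+2N+4JNH=C_T$. ∎

This completes the proof of Theorem 3.1.

## 4 Dependence on the Number of States

### 4.1 A Counterexample to the Original Bound

Take any $N$, with $M=J=1$ and $\mathcal A=\{0,1\}$ (Off and On). Let $g(x,a,\varepsilon)=\varepsilon$, with $\varepsilon$ uniform on $\mathcal X$. For the target $\gamma=0.495$, let
$$F(\mu)=\frac12\Big(\sum_x\mu_1(x,1)-\gamma\Big)_+^2+\frac12\sum_x\mu_1(x,1)^2.$$
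This loss is convex, $2$-Lipschitz and $2$-smooth. Its second term makes OTT reduce consumption in the states it has observed. The estimated consumption then falls below the target, while the true consumption stays above it.

**Proposition 4.1.** *On this instance, with $L=\beta=2$, for every $\hat p^1$ and every realization of the noises,*
$$R_T\ge10^{-6}\min\big\{T,\lfloor|\mathcal X|/125\rfloor\big\}.$$

For $|\mathcal X|=125T$ the regret is thus at least $10^{-6}T$, while the right side of Eq. (2) is $O(\sqrt{T\log T})$ for fixed $N$ and $\delta$. So Eq. (2) fails with probability one for large $T$. On these instances, the order $\sqrt{|\mathcal X|T}$ in Theorem 3.1 is attained.

*Proof.* Only step $1$ matters. Identify a policy with the function $y(x)=\pi_1(1|x)$, and let $q^t$ be the law of $x_1$ under $\hat p^t$. A twist whose gradient is evaluated at a policy $z$ and a law $q$ maps $y$ to
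$$y^+=\frac y{y+(1-y)e^c},\qquad c(x)=\tfrac12\big(\langle q,z\rangle-\gamma\big)_++\tfrac12q(x)z(x).$$
Since $c\ge0$, every policy computed by OTT is at most $1/2$. It follows that $c\le1/2$, and that the mixing (6) never decreases a policy. The denominator lies between $1+c/2$ and $e^c$, so
$$y(1-c)\le y^+\le y(1-2c/5).\tag{11}$$

*Step 1: The estimated consumption is low.* Let $y^t$ be the policy stored after day $t$. We show by induction that $\langle q^t,y^t\rangle\le0.49$ for $2\le t\le T$. With $k=t-1$,
$$b_t:=\langle q^t,y^{t-1}\rangle\le0.49+0.01/k.\tag{12}$$
This is trivial for $k=1$. For $k\ge2$ it follows from the induction hypothesis, because $q^t$ is $(1-1/k)q^{t-1}$ plus an atom of mass $1/k$.

By Eq. (11), $\pi^t\ge y^{t-1}/2$. The second twist of day $t$ therefore has $c\ge q^ty^{t-1}/4$. Since $q^t$ has at most $k$ atoms, Eq. (11) and the Cauchy–Schwarz inequality give
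$$\langle q^t,\eta^t\rangle\le b_t-\frac1{10}\sum_x\big(q^t(x)y^{t-1}(x)\big)^2\le b_t-\frac{b_t^2}{10k}\le0.49-\frac{0.01}k.$$
The last inequality uses Eq. (12), the monotonicity of $b\mapsto b-b^2/(10k)$ on $[0,1/2]$, and $0.49^2/10\ge0.02$. After mixing,
$$\tfrac12-\langle q^t,y^t\rangle\ge0.01\,(1-1/T)(1+1/k)\ge0.01,$$
because $k\le T-1$. This closes the induction.

*Step 2: The true consumption is high.* By Step 1, Eq. (12) and $\pi^t\le y^{t-1}$, the term $(\langle q,z\rangle-\gamma)_+$ vanishes in both twists on every day $t\ge3$. On days 1 and 2 it is at most $0.005$.

The policy $\pi^t$ is obtained from the constant $1/2$ by mixings and one twist on each of the days $1,\dots,t$. Each twist lowers it by at most $c/2$. The average of $qz$ over $\mathcal X$ is at most $1/(2|\mathcal X|)$. Hence, for $t\le|\mathcal X|/125$,
$$\frac1{|\mathcal X|}\sum_x\pi^t(x)\ge\frac12-\frac14\Big(0.01+\frac t{2|\mathcal X|}\Big)\ge\gamma+0.0015.$$
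The true loss on each such day is at least $0.0015^2/2>10^{-6}$. Losses are nonnegative and the always-Off policy has loss zero, which proves the claim. ∎

**Remark 4.2.** Some restriction on $M$ is also needed in Eq. (2), because day 1 is played without data. Take $N=2$, $J=1$, $\mathcal X=\mathcal A=\{0,1\}$ and $g(x,a,\varepsilon)=a+\varepsilon\bmod2$. Let the loss be the probability that $x_2=1$, which is linear and so $\beta$-smooth for every $\beta>0$.

Fix $\varepsilon_1\equiv0$, and compare the environments $\varepsilon_2\equiv0$ and $\varepsilon_2\equiv1$. Both have optimal loss zero, and the two losses of $\pi^1$ sum to one. So $R_T\ge1/2$ in one of them, while the right side of Eq. (2) tends to zero as $M\to\infty$ and $\beta\to0$.

### 4.2 Recovering the Leading Term

The cost in Proposition 4.1 stops growing once $T$ exceeds $|\mathcal X|$. It can indeed be paid additively, keeping a leading term of the order announced in [1]. The next result is not needed for Theorem 3.1, and is proved in Appendix A.

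**Proposition 4.3.** *If the targets are fixed in advance, then with probability at least $1-4\delta$,*
$$R_T\le8NL\sqrt{\frac{2T\iota}M}+2\beta C_T+6L+(7\beta+12NL)\frac{(\kappa+\log T)H}M.$$
*If they may depend on the noises, the same bound holds with probability at least $1-(2J+2)\delta$.*

Since $\Lambda\ge\log6$ and $H\le1.45\log T$, the first two terms total at most five times the right side of Eq. (2). The last term is linear in $|\mathcal X|$, and Proposition 4.1 shows that no smaller power of $|\mathcal X|$ would do.

## 5 Conclusion and Future Works

The regret of OTT can be bounded using only Lemma 3.5, the rearrangement (7), and the inequalities of Pinsker and Hoeffding. This recovers the bound of [1] at the parameters of its application. In general that bound needs a correction for the size of the state space and for the first day.

The loss in Proposition 4.1 meets the hypotheses of [1, Theorem 4.1], but it is not a function of the average consumption alone, unlike the examples in [1, Section 2]. Remark 4.2 shows that Eq. (2) also fails in that narrower class. We do not know whether the condition on $|\mathcal X|$ in Corollary 3.2 can be dropped there.

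## Appendix A Proof of Proposition 4.3

Fix $t\ge2$. Write $m=M(t-1)$, $F=F_{j_t}$, $\pi^*=\pi^{*,j_t}$, $\mu^*=\mu^{\pi^*,p}$ and $\ell=\nabla F(\mu^*)$.

*Step 1: A nonnegative surrogate.* The set of all $\mu^{\pi,p}$ is a convex polytope [15], so $\mu^*$ also minimizes $\langle\ell,\cdot\rangle$ over it. Define the optimal cost-to-go of this linear problem and its gaps, with $p_{N+1}W_{N+1}=0$:
$$W_n(x)=\min_a\,(\ell_n+p_{n+1}W_{n+1})(x,a),\qquad D_n=\ell_n+p_{n+1}W_{n+1}-W_n.$$
The Lipschitz property gives $\sum_n(\max\ell_n-\min\ell_n)\le2L$. Hence $W_n$ takes values in an interval of length $2L$, and $0\le D_n\le2L$. The function
$$G(\mu)=F(\mu)-F(\mu^*)-\langle\ell,\mu-\mu^*\rangle+\langle D,\mu\rangle$$
is therefore nonnegative, $\beta$-smooth and $3NL$-Lipschitz on $(\Delta_{\mathcal X\times\mathcal A})^N$. Telescoping as in Lemma 3.5, and using $\langle\ell,\mu^*\rangle=\langle\mu_0,p_1W_1\rangle$, we get
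$$G(\mu^{\pi,q})=F(\mu^{\pi,q})-F(\mu^*)+\sum_{n=1}^N\mathbb E^{\pi,q}\big[(p_n-q_n)W_n(x_{n-1},a_{n-1})\big].\tag{A1}$$
The last sum vanishes for $q=p$. For $q=\hat p^t$, its absolute value is at most $\xi=\sum_n\|(p_n-\hat p_n^t)W_n\|_\infty$.

Taking $(\pi,q)=(\pi^*,p)$ shows that $\langle D,\mu^*\rangle=0$. Almost surely, $\hat p^t$ charges only transitions that $p$ charges. Then $\langle D,\mu^{\pi^*,\hat p^t}\rangle=0$, and so $G(\mu^{\pi^*,\hat p^t})\le\beta e_t^2/2$.

Put $\mu=\mu^{\pi^t,p}$ and $\hat\mu=\mu^{\pi^t,\hat p^t}$. The regret of day $t$ is $G(\mu)$, and two applications of Eq. (A1) give
$$G(\hat\mu)\le\hat r_t+2\xi+\beta e_t^2/2.\tag{A2}$$

*Step 2: Reflection.* Let $\zeta=\max_n\|(\mu_n-2\hat\mu_n)_+\|_1\le e_t/2$. Let $\mu_n'$ be the positive part of $2\hat\mu_n-\mu_n$, normalized to have mass one. Then $\|\mu+\mu'-2\hat\mu\|\le2\zeta$ and $\|\mu'-\hat\mu\|\le2e_t$. Using $G(\mu')\ge0$, smoothness at $\hat\mu$, and Eq. (A2),
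$$\begin{aligned}
G(\mu)\le G(\mu)+G(\mu')&\le2G(\hat\mu)+6NL\zeta+\tfrac52\beta e_t^2\\
&\le2\hat r_t+4\xi+6NL\zeta+\tfrac72\beta e_t^2.
\end{aligned}\tag{A3}$$

*Step 3: Concentration.* Let $\kappa'=\kappa+\log T$.

- For a fixed target, $W_n$ does not depend on the data. Hoeffding's inequality and a union bound over $(n,x,a)$ give $\xi\le NL\sqrt{2\iota/m}$, except with probability $2\delta/T$. If the targets depend on the noises, a further union bound multiplies this probability by $J$.
- Eq. (8) and Markov's inequality give $e_t^2\le2\kappa'/m$, except with probability $\delta/T$.
- As in Step 1 of Proposition 3.3, $\zeta$ is at most the maximum of $\theta-2\hat\theta$ over at most $\delta e^\kappa$ triples. Since $e^{-Y}\le1-Y/2$ on $[0,1]$, Eq. (7) and Jensen's inequality give $\mathbb Ee^{m(\theta-2\hat\theta)/2}\le\big(e^{\theta/2}(1-\theta/2)\big)^m\le1$. Hence $\zeta\le2\kappa'/m$, except with probability $\delta/T$.

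*Final step.* Sum Eq. (A3) over $2\le t\le T$, using $\sum m^{-1/2}\le2\sqrt{T/M}$ and $\sum m^{-1}=H/M$. The regret of day 1 is at most $2L\le2\hat r_1+6L$. Proposition 3.4 bounds $\sum_t\hat r_t$ by $\beta C_T$, which concludes the proof. ∎
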